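\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\Lo{\mathcal{L}}
\def\Lt{\widetilde{\mathcal{L}}}
\def\Leap{\mathrm{Leap}}

\begin{document}
\title{\bf Below the Bias Floor: How Much Can Augmented Data Speed Up Training?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training on augmented data stalls at an error floor set by the data bias, and original data are needed to go lower. We determine how many gradients of the original objective this takes. Both objectives are smooth and satisfy the Polyak-\L ojasiewicz condition with condition number $\kappa$, their gradients differ by a bounded amount, and the augmented objective is known for free. For all $\kappa$ and $K$ above an absolute constant, the number of original gradients needed to get a factor $K$ below the floor is, up to constant factors,
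\[
\kappa\,\exp\Big(-\Theta\big(\sqrt{\log\kappa/K}\big)\Big)\,\log\big(2+K/\log\kappa\big).
\]
The lower bound holds for all randomized algorithms. It shows that beating the floor by a large constant factor already costs $\kappa^{1-o(1)}$ gradients. The upper bound comes from an extrapolation method, ``AugLeap'', which for fixed $K$ saves more than any power of $\log\kappa$. The same arguments give matching bounds for finding stationary points of functions that are both smooth and Lipschitz.
\end{abstract}

\section{Introduction}
Augmented examples are cheap, but they follow a different distribution from the original ones. Xu et al.~\cite{xu} studied the consequences for smooth non-convex objectives under the Polyak-\L ojasiewicz (PL) condition with constant $\mu$. For both label-mixing and label-preserving augmentation, they bound the distance between the gradients of the original objective $\Lo$ and the augmented objective $\Lt$ by a constant $B$. Minimizing $\Lt$ then guarantees an excess loss of at most $\gamma_0=B^2/(2\mu)$, which we call the {\bf bias floor}.

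Their algorithm AugDrop minimizes $\Lt$ first and then switches to $\Lo$. With exact gradients, its second stage reaches $\gamma_0/K$ in $O(\kappa\log K)$ steps, where $\kappa$ is the condition number. Xu et al.\ argue that augmentation can also improve the conditioning, by confining the search to a smaller region. This suggests two questions:
\begin{itemize}
\item {\bf Can any use of the augmented objective lower the power of $\kappa$ in the worst case?}
\item {\bf How much more than a warm start is the augmented objective worth?}
\end{itemize}
Known lower bounds do not settle these questions. Their hard functions are steep, whereas here the unknown part $\Lo-\Lt$ must have slope at most $B$. We answer both, and our contributions are the following.
\begin{itemize}
\item We prove that every randomized learner needs $\Omega\big(\kappa e^{-C\sqrt{\log\kappa/K}}\log(2+K/\log\kappa)\big)$ original gradients, even if it knows $\Lt$ completely. The hard instance can be realized by label-mixing with the cross-entropy loss.
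\item We give an algorithm that attains this bound up to the constant in the exponent. So the subpolynomial factor belongs to the problem and cannot be removed by a better construction.
\item We deduce that finding an $\epsilon$-stationary point of a smooth $B$-Lipschitz function takes $T\exp(-\Theta(\frac{\epsilon}{B}\sqrt{\log T}))$ queries, where $T$ is the usual bound for gradient descent.
\end{itemize}

\section{Related Work}
We review only work on query complexity. Gradient descent converges linearly under the PL condition~\cite{karimi}, and biased gradients lead to a floor of order $B^2/\mu$~\cite{ajalloeian,xu}. Woodworth et al.~\cite{proxy} and Chayti and Karimireddy~\cite{chayti} speed up optimization with a cheap proxy objective. They assume that the two Hessians are close, which a bound on the gradient bias does not imply.

The closest lower bound is that of Yue et al.~\cite{yue}. Without a proxy, they show that deterministic methods need $\Omega(\kappa\log(\Delta/\varepsilon))$ queries to reduce the excess loss from $\Delta$ to $\varepsilon$. The gradient of their $L$-smooth hard function reaches order $\sqrt{L\Delta}$, so it fits within our bias bound only when $K=\Omega(\kappa)$. Our bound starts at constant $K$ and allows randomization. Likewise, the $\Omega(T)$ bound of Carmon et al.~\cite{carmon} for stationary points uses gradients of order $\epsilon\sqrt T$, while ours allows gradients of order $\epsilon$. Recently, Masiha et al.~\cite{masiha} showed that the factor $\kappa$ in the noise term of SGD is necessary under the PL condition. Their model has no proxy, and their difficulty comes from noise, which is absent here.

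We borrow several tools. Hiding a chain of coordinates by a random rotation follows~\cite{ny,ws,carmon}, and smoothing by sup-convolution follows Lasry and Lions~\cite{ll}. Repeating the last displacement is the pattern move of Hooke and Jeeves~\cite{hj}. Our analysis of it rests on the principle that a short curve is nearly straight at most scales, familiar from Jones~\cite{jones}. The discounted chain of Section~\ref{sec:lower} and the score of Section~\ref{sec:upper} are the ingredients developed here.

\section{Preliminaries and Notations}
We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the standard basis vectors. Positive parts $(\cdot)_+$, scalar shifts and inequalities between vectors act coordinatewise. The vector $v_{>t}$ is $v$ with its first $t$ coordinates set to zero. The letters $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve only positive absolute constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

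\begin{definition}
A function $F$ is $\mu$-PL if it attains its minimum and $2\mu(F(w)-\min F)\le\|\nabla F(w)\|^2$ for all $w$. An $(L,\mu,B)$-instance is a pair $\Lo,\Lt:\R^d\to\R$ of $L$-smooth, $\mu$-PL functions with $\|\nabla\Lo(w)-\nabla\Lt(w)\|\le B$ for all $w$. We set $\kappa=L/\mu$ and $\gamma_0=B^2/(2\mu)$.
\end{definition}

In~\cite{xu}, $B=G\delta_y$ for label-mixing and $B=G\sqrt{2\delta_P}$ for label-preserving augmentation. Here $G$ bounds the Jacobian of the log-probabilities, $\delta_y$ bounds the change of labels, and $\delta_P$ is the KL divergence between the input distributions.

\begin{definition}
A learner is given $L,\mu,B,K$ and the whole function $\Lt$. It may use randomness and unlimited computation. A query at $w$ returns $(\Lo(w),\nabla\Lo(w))$. We denote by $N(\kappa,K)$ the least number of queries with which, in every dimension, some learner outputs $\widehat w$ satisfying $\Lo(\widehat w)-\min\Lo\le\gamma_0/K$ with probability at least $1/2$ on every instance.
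\end{definition}

Rescaling arguments and values shows that this number depends only on $\kappa$ and $K$.

\section{Main Results}
We first state the lower bound and then the algorithm that matches it. All proofs are in the appendices.

\subsection{Lower Bound: Hiding the Solution by a Discounted Chain}\label{sec:lower}
\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ such that, for all $\kappa,K\ge C_0$,
\[
N(\kappa,K)\ \ge\ c\,\kappa\,\exp\big(-C\sqrt{\log\kappa/K}\big)\,\log\big(2+K/\log\kappa\big).
\]
This holds even when $\Lt$ is convex.
\end{thm}

The proof, in Appendix~\ref{app:lower}, needs a function that reveals one coordinate per query and whose gradient norm stays in a narrow range. We construct it now. Fix $\Gamma\ge10^6$ and $D\ge\Gamma^2$, and put
\[
\ell=\lceil\log_2D\rceil,\qquad A=25\,e^{\sqrt\ell/\Gamma},\qquad m=\lfloor D/A\rfloor\ge D/(2A).
\]
Let $H(r)=r^2/2$ for $0\le r\le\Gamma$ and $H(r)=\Gamma r-\Gamma^2/2$ for $r>\Gamma$. Let $b(z)=\int_{-\infty}^z\min\{1,(3-|u|)_+\}\,du$, so that $0\le b\le5$ and $b'=1$ on $[-2,2]$. For $y\in\R^m$, write $v=(y-1)_+$ and $r_t=\|v_{>t}\|$.

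A \emph{plan} $(j,\theta)$ consists of a stopping index $j\in\{0,\dots,m-1\}$ and discounts $\theta_{kt}\ge0$, for $1\le k\le\ell$ and $0\le t<m$. The discounts must lie in the convex compact set
\[
\Theta=\{\theta\ge0:\ |\theta|\le1/\Gamma\},\qquad |\theta|=\Big(\sum_k\theta_k^2\Big)^{1/2},\qquad\theta_k=\sum_t\theta_{kt}.
\]
A plan pays a price $a_i$ for each step $i\le j$, a fee $f_{kt}$ per unit of discount, and a fine $Z_j$ for stopping:
\begin{gather*}
X_i(\theta)=\sum_k\sum_{t<i}\theta_{kt},\qquad a_i=Ae^{-X_i(\theta)},\qquad f_{kt}=\Gamma\big(2^k+2^{-k}r_t^2\big),\qquad Z_j=30H(r_j)+b(y_{j+1}),\\
U_j(\theta)=\sum_{i=1}^ja_i+\sum_{k,t}\theta_{kt}f_{kt},\qquad Q_{j,\theta}(y)=U_j(\theta)+Z_j.
\end{gather*}
The chain is the smoothed cost of the cheapest plan:
\begin{equation}\label{eq:P}
q(y)=\min_{j,\theta}Q_{j,\theta}(y),\qquad P(x)=\max_y\big\{q(y)-33\|y-x\|^2\big\}.
\end{equation}
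Its properties are proved in Appendices~\ref{app:tech} and~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
The function $P:\R^m\to[0,\infty)$ satisfies the following.
\begin{enumerate}
\item[(i)] It is $66$-smooth, $\nabla P\ge0$, and $\|\nabla P\|\le31\Gamma$.
\item[(ii)] If $P(x)\le3D$ and $x\ge-2$, then $\|\nabla P(x)\|\ge1/120$.
\item[(iii)] If $P(x)\le3D$, then $\langle\nabla P(x),x\rangle\le55D$.
\item[(iv)] If $0\le t<m$ and $x_i\le1$ for all $i>t$, then $P(x)\le D$ and $\partial_iP(x)=0$ for all $i>t+1$.
\end{enumerate}
\end{lemma}

{\bf Remark.} The difficult property is (ii). Without discounts, stopping indices whose tails $r_j$ lie at $\ell$ different scales can tie. Their gradients are nearly orthogonal, so smoothing averages them down to about $\Gamma/\sqrt\ell$. With discounts, such a tie forces even the average of the optimal plans to use a constant fraction of the budget, and the fees then supply a gradient of constant size. The budget is Euclidean, while prices fall with the sum of the discounts. This is the source of the factor $e^{\sqrt\ell/\Gamma}$.

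\medskip
The hard instances arise from label-mixing, as we show in Appendix~\ref{app:ce}.

\begin{prop}\label{prop:ce}
Let $0<\delta_y\le1/\sqrt2$. Up to a common additive constant, each pair used in Theorem~\ref{thm:lower} consists of the cross-entropy losses of one three-class model on one input, under two labels at distance $\delta_y$. The Jacobian of the log-probabilities has norm $O(B/\delta_y)$ on a ball that contains all minimizers and outside which $\Lo=\Lt$.
\end{prop}

{\bf Remark.} With one input, stochastic gradients are exact. Theorem~\ref{thm:lower} therefore bounds the number of iterations that touch original data in AugDrop, MixLoss-s and WeMix-s~\cite{xu}, for any step sizes, batch sizes and momentum. It does not cover methods that read the logits on augmented inputs, as the relaxed loss $\ell_a$ of~\cite{xu} does, because the logits carry more information than $\Lt$.

\subsection{AugLeap: Matching the Lower Bound by Extrapolation}\label{sec:upper}
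Suppose that we want a point with $\|\nabla\Lo\|\le\epsilon$, starting from excess loss at most $\Delta$. Put $T=L\Delta/\epsilon^2$ and $\ell=\lceil\log_2(8T)\rceil$, and rescale so that $L=\epsilon=2$. A move from $x$ to $y$ at level $k$ receives the score
\[
\varphi_k(x,y)=\frac{\Lo(x)-\Lo(y)}{2^k}-\frac{\|y-x\|^2}{4^{k+1}}-\frac12+\frac{k}{4\ell}.
\]
Algorithm~\ref{alg} makes one move and tries to repeat it with a single query. It uses $\Lt$ to choose the landing point.

\begin{algorithm}[h]
\caption{$\Leap(k,x)$}\label{alg}
\begin{algorithmic}[1]
\IF{$k=0$}
\STATE query $x$; if $\|\nabla\Lo(x)\|\le2$, halt all calls and output $x$
\STATE query and return $x-\nabla\Lo(x)/\|\nabla\Lo(x)\|$
\ENDIF
\STATE $y=\Leap(k-1,x)$, \ $s_1=\varphi_{k-1}(x,y)$
\STATE let $\mathcal B$ be the closed ball with center $2y-x$ and radius $2^{k-1}s_1/(8B)$
\STATE query a minimizer $z$ of $\Lt(z)+\|z-x\|^2/2^{k+2}$ over $\mathcal B$
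\STATE if $\varphi_k(x,z)\ge5s_1/8$, return $z$; otherwise return $\Leap(k-1,y)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:leap}
Let $\Lo$ be $L$-smooth and let $\Lo-\Lt$ be $B$-Lipschitz. Assume $0<\epsilon\le B$, $\Lo(w)-\inf\Lo\le\Delta$ and $T\ge1$. Then $\Leap(\ell,w)$ outputs a point with $\|\nabla\Lo\|\le\epsilon$ after $O\big(T\exp(-\frac{\epsilon}{200B}\sqrt\ell)\big)$ queries.
\end{lemma}

AugLeap starts at a minimizer of $\Lt$ and applies Lemma~\ref{lem:leap} successively with $\epsilon=2^{-i/2}B$ and $T=\kappa$, for $i=1,\dots,\lceil\log_2K\rceil$. The lemma and the next theorem are proved in Appendix~\ref{app:upper}.

\begin{thm}\label{thm:upper}
For all $\kappa,K\ge2$, the deterministic algorithm AugLeap gives
\[
N(\kappa,K)\ \le\ C\,\kappa\,\exp\big(-c\sqrt{\log\kappa/K}\big)\,\log\big(2+K/\log\kappa\big).
\]
\end{thm}

{\bf Remark.} Together, the two theorems describe how far the $O(\kappa\log K)$ guarantee of AugDrop can be improved. For fixed $K\ge C_0$, the best possible saving is $\exp(\Theta(\sqrt{\log\kappa/K}))$. For $K\ge\log\kappa$, the only saving is that $\log K$ becomes $\log(2+K/\log\kappa)$.

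\subsection{Stationary Points: A Consequence without Augmentation}
Taking $\Lt=0$ in Lemma~\ref{lem:leap} gives a method for smooth Lipschitz functions, and the discounted chain matches it (Appendix~\ref{app:cor}).

\begin{cor}\label{cor}
Let $T=L\Delta/\epsilon^2$ and $B/\epsilon$ exceed an absolute constant. Consider $L$-smooth, $B$-Lipschitz functions $F$ with $F(0)-\inf F\le\Delta$, in arbitrary dimension. The randomized query complexity of finding a point with $\|\nabla F\|\le\epsilon$ lies between $cT\exp(-C\frac\epsilon B\sqrt{\log T})$ and $CT\exp(-c\frac\epsilon B\sqrt{\log T})$.
\end{cor}

\section{Conclusions and Future Work}
We have determined the number of original gradients needed to go below the bias floor, up to constant factors and the constant in the exponent. A bound on the gradient bias cannot lower the power of $\kappa$, but it allows a subpolynomial saving over a warm start. These results concern worst-case query counts in unrestricted dimension. Our constants are very large, and AugLeap solves subproblems on $\Lt$ exactly, so we make no claim about practical running time. The lower bound for small $K$ such as $K=2$, the sharp constant in the exponent, and the effect of gradient noise are not settled here.

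\appendix
\section{Technical Results for Optimal Plans}\label{app:tech}
Fix $y$, and call a plan optimal if it attains $q(y)$. By Cauchy-Schwarz, $X_i\le\sqrt\ell/\Gamma$, so every price is at least $25$. For a plan $(j,\theta)$, let $S_t=\sum_{t<i\le j}a_i$. The function $U_j$ is convex in $\theta$, and
\begin{equation}\label{eq:dU}
\partial U_j/\partial\theta_{kt}=f_{kt}-S_t.
\end{equation}
The gradient in $y$ is
\begin{equation}\label{eq:dQ}
\nabla Q_{j,\theta}=\sum_kg_k(\theta)+30\,\bar v_j+b'(y_{j+1})e_{j+1},\qquad g_k(\theta)=2^{1-k}\Gamma\sum_t\theta_{kt}v_{>t},
\end{equation}
where $\bar v_j$ is the projection of $v_{>j}$ onto the ball of radius $\Gamma$ about the origin. All the vectors in~\eqref{eq:dQ} are nonnegative. Since $\sum_k2^{1-k}\Gamma\theta_k\le2$, each $Q_{j,\theta}$ is $33$-smooth. We will also use $\langle v_{>t},v_{>t'}\rangle=\min\{r_t,r_{t'}\}^2$.

\begin{lemma}\label{lem:basic}
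Every optimal plan $(j,\theta)$ satisfies the following.
\begin{enumerate}
\item[(a)] $S_t\le Z_t\le30\Gamma r_t+5$ for all $t$. If $r_t<1$, then $j\le t$.
\item[(b)] If $\theta_{kt}>0$, then $f_{kt}\le S_t$ and $2^k/60\le r_t\le30\cdot2^k$.
\item[(c)] $\|\nabla Q_{j,\theta}(y)\|\le31\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t<j$, comparison with the plan $(t,\theta)$ gives $S_t+Z_j\le Z_t$. For $t\ge j$ we have $S_t=0$. If $r_t<1$, then $Z_t<20$, whereas $j>t$ would give $S_t\ge25$.

(b) Decreasing $\theta_{kt}$ is feasible, so~\eqref{eq:dU} gives $f_{kt}\le S_t$. By (a) and $5\le\Gamma2^{k-1}$, we get $2^{k-1}+2^{-k}r_t^2\le30r_t$. This implies both bounds on $r_t$.

(c) By (b), $\langle g_k,g_{k'}\rangle\le3600\,\Gamma^2\theta_k\theta_{k'}2^{-|k-k'|}$. The matrix $(2^{-|k-k'|})$ has norm at most $3$, so $\|\sum_kg_k\|\le104$. The other two terms of~\eqref{eq:dQ} have total norm at most $30\Gamma+1$.
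\end{proof}

The next lemma is the core of the lower bound.

\begin{lemma}\label{lem:core}
If $y\ge-2$ and $q(y)\le11D$, then every convex combination $g$ of gradients of optimal plans has $\|g\|\ge1/120$.
\end{lemma}

\begin{proof}
Suppose that $\|g\|<\eta:=1/120$. We consider only the finitely many plans with positive weight in $g$. By nonnegativity, dropping plans, or dropping terms of~\eqref{eq:dQ}, cannot increase the norm of the combination.

{\bf Step 1: the stopping indices are spread over many scales.}
By Lemma~\ref{lem:basic}(a), at most one of the stopping indices has $r_j<1$. For that index, $y_{j+1}\in[-2,2)$ and $b'(y_{j+1})=1$, so its total weight is at most $\eta$.

Put each remaining plan in the class $i\ge0$ for which $2^i\le r_j<2^{i+1}$. Within class $i$ we have $\langle\bar v_j,\bar v_{j'}\rangle\ge\frac12\min\{2^i,\Gamma\}^2$, so the class has weight at most $\eta/\min\{2^i,\Gamma\}$. In particular, the classes with $2^i<\Gamma$ have total weight at most $2\eta$.

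Let $(j_0,\theta^0)$ be a plan with the smallest stopping index, and put $\rho=r_{j_0}$. Since $3\eta<1$, we have $\rho\ge\Gamma$. Hence $15\Gamma\rho\le Z_{j_0}\le11D$, and so $\rho\le D$.

Call a plan \emph{late} if $r_j\le2^{-\Gamma}\rho$. At most $\Gamma+2$ classes meet $(2^{-\Gamma}\rho,\rho]$, so the late plans have weight at least $1-3\eta-(\Gamma+2)\eta/\Gamma\ge1/2$. Let $(j_1,\theta^*)$ be a late plan with the smallest stopping index. Then $j_1>j_0$ and $Z_{j_1}\le30\Gamma2^{-\Gamma}\rho+5\le\rho/2$. Both plans are optimal, so
\begin{equation}\label{eq:tie}
U_{j_1}(\theta^*)-U_{j_0}(\theta^0)=Z_{j_0}-Z_{j_1}\ge14\Gamma\rho.
\end{equation}
From now on, $a_i$, $X_i$ and $S_t$ refer to $(j_1,\theta^*)$. As $\theta^*$ minimizes $U_{j_1}$ over $\Theta$,
\begin{equation}\label{eq:vi}
\sum_{k,t}(\theta_{kt}-\theta^*_{kt})(f_{kt}-S_t)\ge0\qquad\text{for all }\theta\in\Theta.
\end{equation}

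{\bf Step 2: unused budget forces $S_{j_0}\le4\Gamma\rho$.}
Let $\bar\theta$ be the average of the discounts of the late plans, with their weights normalized to sum to one. Lemma~\ref{lem:basic}(b) gives $r_t\ge2^k/60$ whenever $\bar\theta_{kt}>0$, so $\|g_k(\bar\theta)\|\ge\Gamma\bar\theta_k/30$. Therefore
\[
\eta>\|g\|\ge\tfrac12\Big\|\sum_kg_k(\bar\theta)\Big\|\ge\Gamma|\bar\theta|/60,
\]
which gives $|\bar\theta|\le1/(2\Gamma)$.

Every late plan $(j,\theta)$ satisfies $U_{j_1}(\theta)\le U_j(\theta)\le q(y)=U_{j_1}(\theta^*)+Z_{j_1}$. By convexity,
\[
\sum_{k,t}(\bar\theta_{kt}-\theta^*_{kt})(f_{kt}-S_t)\le U_{j_1}(\bar\theta)-U_{j_1}(\theta^*)\le Z_{j_1}.
\]
Let $k_0=\lceil\log_2\rho\rceil\in\{1,\dots,\ell\}$, so that $f_{k_0j_0}\le3\Gamma\rho$. Adding $1/(2\Gamma)$ to the entry $(k_0,j_0)$ of $\bar\theta$ gives a point of $\Theta$. Applying~\eqref{eq:vi} to that point yields
\begin{equation}\label{eq:stake}
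S_{j_0}\le f_{k_0j_0}+2\Gamma Z_{j_1}\le4\Gamma\rho.
\end{equation}

{\bf Step 3: the two plans cannot tie.}
Put $\xi_i=X_i-X_i(\theta^0)$ and $\xi=\xi_{j_0}$. The prices under $\theta^0$ are $a_ie^{\xi_i}$. For every $\theta$ we have $\sum_{k,t}\theta_{kt}S_t=\sum_{i\le j_1}a_iX_i(\theta)$. Thus~\eqref{eq:vi} at $\theta^0$ gives $\sum_{k,t}(\theta^*_{kt}-\theta^0_{kt})f_{kt}\le\sum_{i\le j_1}a_i\xi_i$, and hence
\[
U_{j_1}(\theta^*)-U_{j_0}(\theta^0)\le\sum_{j_0<i\le j_1}a_i(1+\xi_i)-W,\qquad W:=\sum_{i\le j_0}a_i(e^{\xi_i}-1-\xi_i).
\]
Every term of $W$ is nonnegative. For $i>j_0$ we have $\xi_i\le\xi+X_i-X_{j_0}$, so
\begin{equation}\label{eq:compare}
U_{j_1}(\theta^*)-U_{j_0}(\theta^0)\le(1+\xi)S_{j_0}-W+\sum_k\sum_{t\ge j_0}\theta^*_{kt}S_t.
\end{equation}
If $t\ge j_0$ and $\theta^*_{kt}>0$, then Lemma~\ref{lem:basic} gives $S_t\le1000\,\Gamma2^k$ and $2^k\le60\rho$. Since $\theta_k^*\le1/\Gamma$, the last sum in~\eqref{eq:compare} is at most $1000\cdot120\rho\le\Gamma\rho$.

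We claim that $(1+\xi)S_{j_0}-W\le3S_{j_0}$. This is clear if $\xi\le2$, so let $\xi>2$. Then $X_{j_0}>2$, and there is a largest $\tau\ge0$ with $X_\tau\le X_{j_0}-1$. For $\tau<i\le j_0$ we have $\xi_i\ge\xi-1$.

The entries $\theta^*_{kt}$ with $\tau\le t<j_0$ sum to at least $1$, so the positive ones involve at least $\Gamma$ different values of $k$. Each of these satisfies $2^k\ge r_t/30\ge\rho/30$. For an entry with the largest such $k$, Lemma~\ref{lem:basic}(b) and~\eqref{eq:stake} give
\[
S_\tau\ge S_t\ge f_{kt}\ge\Gamma2^{\Gamma-1}\rho/30\ge4S_{j_0}.
\]
Hence $W\ge(S_\tau-S_{j_0})(e^{\xi-1}-\xi)\ge3S_{j_0}(e^{\xi-1}-\xi)\ge\xi S_{j_0}$, because $3e^{\xi-1}\ge4\xi$ for $\xi\ge2$. This proves the claim.

By~\eqref{eq:stake}, the right side of~\eqref{eq:compare} is now at most $13\Gamma\rho$, contradicting~\eqref{eq:tie}.
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
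\begin{proof}
Write $\Lambda=33$. The function $q(y)-\frac\Lambda2\|y\|^2$ is concave, so the maximum in~\eqref{eq:P} is attained at a unique $y$. Also $P(x)\ge q(x)\ge0$. The function $P+\Lambda\|\cdot\|^2$ is a maximum of affine functions and is convex. Moreover,
\[
P(x)-\Lambda\|x\|^2=\max_y\Big\{q(y)-\tfrac\Lambda2\|y\|^2-\tfrac\Lambda2\|y-2x\|^2\Big\}
\]
is concave, since the expression in braces is jointly concave. Thus $P$ is $66$-smooth, and $g:=\nabla P(x)=66(y-x)$.

We use the following standard rule~\cite[Section D.4.4]{hul}. For a maximum of differentiable convex functions indexed continuously by a compact set, the subdifferential is the convex hull of the gradients of the active functions. Applied to $\Lambda\|\cdot-x\|^2-Q_{j,\theta}$ at the optimal $y$, it shows that $g$ is a convex combination of gradients of plans optimal at $y$.

Now~\eqref{eq:dQ} and Lemma~\ref{lem:basic}(c) give (i), and in particular $y\ge x$. If $P(x)\le3D$, then
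\[
q(y)=P(x)+\|g\|^2/132\le3D+8\Gamma^2\le11D,
\]
so Lemma~\ref{lem:core} gives (ii).

For (iii), formula~\eqref{eq:dQ} implies $\langle\nabla Q_{j,\theta},v\rangle\le2Q_{j,\theta}+2$. As $x\le y\le v+1$,
\[
\langle g,x\rangle\le\langle g,v\rangle+\sqrt m\,\|g\|\le22D+2+31\Gamma\sqrt D\le55D.
\]

For (iv), let $\lambda_i$ be the total weight of the plans that stop at $i-1$. For $i>t$, we have $x_i\le1$, and~\eqref{eq:dQ} gives $66v_i\le g_i\le32v_i+\lambda_i$. Hence $v_i\le\lambda_i/34$ and $r_t<1$. By Lemma~\ref{lem:basic}(a), no optimal plan stops after $t$. Thus $\lambda_i=v_i=g_i=0$ for $i>t+1$. Finally, $P(x)\le q(y)\le Q_{t,0}(y)\le At+20\le Am\le D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
{\bf Step 1: joining $J$ chains.}
Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. For $x=(x^0,\dots,x^{J-1})\in\R^{mJ}$, put $s_k=P(2^kx^k)/D$ and $u^k=(-x^k-2^{-k})_+$. With $u=(u^0,\dots,u^{J-1})$, define
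\[
\Psi(s)=\sum_{k=0}^{J-1}4^{-k}\Big[9-\big(9-(3-s_k)_+^2\big)\prod_{i<k}\chi(s_i)\Big],\qquad h(x)=D\Psi(s)+H(\|u\|).
\]
Each bracket lies in $[0,9]$, and $-12\cdot4^{-k}\le\partial_k\Psi\le0$. Block $k$ of the gradient of $D\Psi$ is $2^k\partial_k\Psi\,\nabla P(2^kx^k)$. The second derivatives of $\Psi$ are $O(4^{-\max\{k,k'\}})$, so they contribute $O(2^{-|k-k'|}\Gamma^2/D)$ to block $(k,k')$ of the weak Hessian of $h$. Together with Lemma~\ref{lem:chain}(i), this shows that, uniformly in $J$,
\begin{equation}\label{eq:h1}
h\text{ is }O(1)\text{-smooth},\qquad\|\nabla h\|\lesssim\Gamma,\qquad0\le h(x)\le12D+\Gamma\|x\|.
\end{equation}

Let $k^*$ be the first index with $s_k<2$, or $J-1$ if there is none. For $k\le k^*$ put $\sigma_k=2^{-k}(3-s_k)_+$, and let $\sigma=(\sum_{k\le k^*}\sigma_k^2)^{1/2}\le4$. For these $k$ the product in $\Psi$ equals $1$. Hence $|\partial_k\Psi|\ge2^{1-k}\sigma_k$, with equality when $s_k\ge2$. If $s_{k^*}<2$, then $\sigma\ge2^{-k^*}$, which controls the terms with $k\ge k^*$. Consequently
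\[
\Psi\le4\sigma^2,\qquad\sum_k|\partial_k\Psi|\lesssim\sigma.
\]
Fix $k\le k^*$. If $2^kx^k\ge-2$, then Lemma~\ref{lem:chain}(ii) shows that block $k$ of $\nabla(D\Psi)$ has norm at least $\sigma_k/60$. Otherwise $\|u^k\|\ge2^{-k}\ge\sigma_k/3$. Both summands of $h$ have nonpositive gradients, and the second gradient has norm $\min\{\|u\|,\Gamma\}$. Since $\sigma\le4\le\Gamma$, it follows that $\sigma\lesssim\|\nabla h\|$.

Next, $H(\|u\|)\le(1+\|x\|/\Gamma)\min\{\|u\|,\Gamma\}^2$, and the gradient of $H(\|u\|)$ has nonnegative inner product with $x$. Also $\partial_k\Psi=0$ unless $s_k<3$, so Lemma~\ref{lem:chain}(iii) applies to every block that contributes. We conclude that
\begin{equation}\label{eq:h2}
h(x)\lesssim(D+\|x\|/\Gamma)\|\nabla h(x)\|^2,\qquad-\langle\nabla h(x),x\rangle\lesssim D\|\nabla h(x)\|.
\end{equation}

{\bf Step 2: the instance.}
Let $V\in\R^{d\times mJ}$ have orthonormal columns, and let $R=C_1\Gamma D$ for a large absolute constant $C_1$. Define
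\[
\Lt(w)=\frac{(\|w\|-R)_+^2}{2D},\qquad E(w)=\Big(1-\chi\Big(\frac{\|w\|}{2R}\Big)\Big)h(V^\top w),\qquad\Lo=\Lt+E.
\]
The function $\Lt$ is convex, $(1/D)$-smooth and independent of $V$, and $\Lt=\frac D2\|\nabla\Lt\|^2$. By~\eqref{eq:h1}, $E$ is $O(1)$-smooth, $\|\nabla E\|\lesssim\Gamma$ and $0\le E\lesssim\Gamma R$, with constants independent of $C_1\ge1$. We verify $\Lo\lesssim D\|\nabla\Lo\|^2$ in three regions.
\begin{itemize}
\item For $\|w\|\le R$, this is the first bound in~\eqref{eq:h2}.
\item For $R\le\|w\|\le2R$, the second bound in~\eqref{eq:h2} gives $\langle\nabla E,\nabla\Lt\rangle\ge-\frac12\|\nabla E\|\|\nabla\Lt\|$ when $C_1$ is large. Thus $\|\nabla\Lo\|^2\ge\frac12(\|\nabla E\|^2+\|\nabla\Lt\|^2)$, and the first bound applies again.
\item For $\|w\|\ge2R$ and large $C_1$, we have $\|\nabla\Lt\|\ge C_1\Gamma\ge2\|\nabla E\|$ and $\Lt\ge C_1\Gamma R/2\ge E$. Hence $\Lo\le2\Lt\le4D\|\nabla\Lo\|^2$.
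\end{itemize}
Since $\Lo$ is nonnegative and coercive, it attains its minimum, which must therefore be $0$. So, for an absolute constant $C_2$, the pair is an instance with
\[
L=C_2,\qquad\mu=1/(C_2D),\qquad B=C_2\Gamma,\qquad\kappa=C_2^2D,\qquad\gamma_0=C_2^3\Gamma^2D/2.
\]

{\bf Step 3: one coordinate per query.}
Order the coordinates block by block. For $0\le t<mJ$, let
\[
\mathcal X_t=\{x:\ |x_i|\le2^{-J}\text{ for all }i>t\}.
\]
Take $x\in\mathcal X_t$ and $k=\lfloor t/m\rfloor$. By Lemma~\ref{lem:chain}(iv), $s_k\le1$, so $\partial_{k'}\Psi=0$ for $k'>k$. The same lemma handles block $k$, and $u_i=0$ for $i>t$. Hence $\partial_ih(x)=0$ for all $i>t+1$. Let $\Pi_t$ keep the first $t$ coordinates and set the others to zero. Then $h$ and $h\circ\Pi_{t+1}$ have the same values and gradients on $\mathcal X_t$. On $\mathcal X_{mJ-1}$ we have $s_{J-1}\le1$, so $h\ge16\cdot4^{-J}D$ there.

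Consider a learner with $mJ-1$ queries $w_1,\dots,w_{mJ-1}$ and output $w_{mJ}$. Choose $V$ uniformly at random. Run the learner with a modified oracle that answers query $t$ using $h\circ\Pi_t$ in place of $h$. Then $w_t$ depends only on the random seed and the first $t-1$ columns of $V$. Given these, each column $V_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-mJ$. Chebyshev's inequality gives
\[
\Pr\big[\|w_t\|\le4R\ \text{ and }\ |\langle V_i,w_t\rangle|>2^{-J}\big]\le16R^24^J/(d-mJ).
\]
For large $d$, a union bound shows that with probability at least $0.9$, every $t$ satisfies $\|w_t\|>4R$ or $V^\top w_t\in\mathcal X_{t-1}$. On this event all the modified answers are correct, so the true run is identical.

The output then has $\Lo(w_{mJ})\ge16\cdot4^{-J}D$. Indeed, this follows from the bound on $h$ if $\|w_{mJ}\|\le2R$, and from $\Lo\ge\Lt$ otherwise. By averaging, some fixed $V$ gives this conclusion with probability at least $0.9$. Therefore
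\[
N(\kappa,K)\ge mJ\ge\frac{DJ}{50}\,e^{-\sqrt\ell/\Gamma}\qquad\text{whenever }K\ge C_2^3\Gamma^24^J.
\]

{\bf Step 4: parameters.}
Put $D=\kappa/C_2^2$ and $K_1=K/(4C_2^3)$, and choose
\[
\Gamma^2=\min\big\{K_1,\max\{10^{12},\ell\}\big\},\qquad J=1+\lfloor\log_4(K_1/\Gamma^2)\rfloor.
\]
For large $C_0$ we have $\Gamma\ge10^6$, $D\ge\Gamma^2$ and $K\ge C_2^3\Gamma^24^J$. Moreover $\sqrt\ell/\Gamma\le1+C\sqrt{\log\kappa/K}$ and $J\ge c\log(2+K/\log\kappa)$. This proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:ce}}\label{app:ce}
\begin{proof}
Take the labels $\widetilde y=(\frac12,\frac12,0)$ and $y=\widetilde y+\frac{\delta_y}{\sqrt2}(1,-1,0)$, and put
\[
p_1=\Lt+M+\frac{E}{\sqrt2\,\delta_y},\qquad p_2=\Lt+M-\frac{E}{\sqrt2\,\delta_y},\qquad p_3=-\log(1-e^{-p_1}-e^{-p_2}).
\]
Since $E$ is bounded, a large $M$ ensures $e^{-p_1}+e^{-p_2}\le1/2$ everywhere. The model with logits $-p$ has negative log-probabilities $p$. Its two losses are $\langle\widetilde y,p\rangle=\Lt+M$ and $\langle y,p\rangle=\Lo+M$.

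On the ball of radius $4R$ we have $\|\nabla\Lt\|\lesssim B$ and $\|\nabla E\|\le B$. Also $\|\nabla p_3\|\le\max\{\|\nabla p_1\|,\|\nabla p_2\|\}$. Hence the Jacobian of $p$ has norm $O(B/\delta_y)$ on this ball. Outside it, $E=0$ and $\Lo=\Lt>0$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:leap} and Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:leap}]
After rescaling, $L=\epsilon=2$, $B\ge2$ and $\Delta=2T$. Put $\alpha=1/(100B\sqrt\ell)$ and $\beta=2e^{-\alpha}\ge1.99$. We prove by induction that a level-$k$ call which returns after $n$ queries has a score $s>0$ satisfying
\begin{equation}\label{eq:inv}
n+1\le6\beta^k\sqrt s.
\end{equation}
At level $0$, the unit step decreases $\Lo$ by at least $1$. So $s\ge1/4$ and $n=2$, as required.

At level $k\ge1$, let the first recursive call use $n_1\ge2$ queries and have score $s_1$. If $z$ is accepted, then $s\ge5s_1/8$, and
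\[
n+1=n_1+2\le\tfrac43(n_1+1)\le\tfrac43\sqrt{8/5}\cdot6\beta^{k-1}\sqrt s\le6\beta^k\sqrt s.
\]
Otherwise the second call returns a point $y'$, with $n_2$ queries and score $s_2$. Put $\bar s=(s_1+s_2)/2$ and $\omega=\|y'-2y+x\|/2^{k-1}$. The parallelogram law gives
\[
s=\varphi_k(x,y')=\bar s+\frac{\omega^2}{16}+\frac1{4\ell}.
\]
Since $n+1=(n_1+1)+(n_2+1)$, it suffices to show $\sqrt{s_1}+\sqrt{s_2}\le\beta\sqrt s$. If $s_2/s_1\notin[1/2,2]$, then $\sqrt{s_1}+\sqrt{s_2}\le1.98\sqrt{\bar s}$, and we are done.

Suppose instead that $s_2/s_1\in[1/2,2]$. If $y'$ belonged to $\mathcal B$, the choice of $z$ and the Lipschitz bound on $\Lo-\Lt$ would give
\[
\varphi_k(x,z)\ge\varphi_k(x,y')-B\|z-y'\|/2^k\ge\tfrac34s_1-\tfrac18s_1,
\]
and $z$ would have been accepted. Hence $\omega>s_1/(8B)\ge\bar s/(12B)$. By the AM-GM inequality,
\[
s\ge\bar s+\frac{\omega}{4\sqrt\ell}\ge\bar s\Big(1+\frac1{48B\sqrt\ell}\Big)\ge e^{2\alpha}\bar s.
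\]
Thus $\sqrt{s_1}+\sqrt{s_2}\le2\sqrt{\bar s}\le\beta\sqrt s$, which proves~\eqref{eq:inv}.

A positive score at level $k\le\ell$ means that $\Lo$ has decreased by more than $2^k/4$. As $2^\ell/4\ge\Delta$, the top call cannot return. It therefore halts at a point with $\|\nabla\Lo\|\le2$.

Every call starts at a value at most $\Lo(w)$, so every completed level-$k$ call has $s\le\Delta/2^k\le2^{\ell-k}$. At the time of halting, each unfinished call of positive level has made at most one completed recursive call and one further query. By~\eqref{eq:inv}, the total number of queries is at most
\[
1+\sum_{k<\ell}6\beta^k2^{(\ell-k)/2}\lesssim\beta^\ell\lesssim Te^{-\sqrt\ell/(100B)}.
\]
Undoing the rescaling replaces $B$ by $2B/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\epsilon_i=2^{-i/2}B$. A minimizer of $\Lt$ has $\|\nabla\Lo\|\le\epsilon_0$. By the PL condition, phase $i$ starts with excess loss at most $\epsilon_{i-1}^2/(2\mu)=\epsilon_i^2/\mu$, so $T=\kappa$ is valid. The final excess loss is at most $\gamma_0/K$.

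Phase $i$ costs $O(\kappa e^{-2c\tau_i})$ queries, where $\tau_i=\sqrt{\log\kappa/2^i}\ge\sqrt{\log\kappa/(2K)}$. The total is therefore
\[
O\Big(\kappa\,e^{-c\sqrt{\log\kappa/(2K)}}\sum_ie^{-c\tau_i}\Big).
\]
The terms with $\tau_i\ge1$ sum to $O(1)$, since the $\tau_i$ form a geometric sequence. There are $O(\log(2+K/\log\kappa))$ other terms, each at most $1$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
\begin{proof}
The upper bound is Lemma~\ref{lem:leap} with $\Lo=F$ and $\Lt=0$.

For the lower bound, take $J=1$ in Appendix~\ref{app:lower}. Let $F$ equal $\Lo$ on the ball of radius $4R$, and continue it affinely in $\|w\|$ with slope $3R/D$ outside that ball. Then $F$ is nonnegative, $O(1)$-smooth and $O(\Gamma)$-Lipschitz, and $F(0)\le12D$.

The coupling in Step 3 applies unchanged. With fewer than $m$ queries, with probability at least $0.9$, the output either lies outside the ball, where $\|\nabla F\|=3R/D$, or satisfies $4D\le F\lesssim D\|\nabla F\|^2$. In both cases $\|\nabla F\|$ exceeds a positive absolute constant.

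Rescale the given problem so that $\epsilon$ equals this constant and $L$ equals the absolute smoothness bound for $F$. We may then choose $D\asymp T$ and $\Gamma\asymp\min\{B/\epsilon,\max\{10^6,\sqrt\ell\}\}$. This gives $m\ge cT\exp(-C\frac\epsilon B\sqrt{\log T})$.
\end{proof}
\end{document}
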